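# A Short Proof of First-Order Optimality in Semi-Supervised Estimation of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probability mass function (pmf) is to be estimated under $l_p^p$ loss from $m$ labeled and $n$ unlabeled samples. The main theorem of Erol, Sula and Zheng states that, for $p\ge2$ and $m=o(n)$, composing first-order minimax univariate estimators gives a first-order minimax joint estimator. We give a short, self-contained proof, which also identifies the leading constant of the risk.

## I. Introduction

The minimax risk of estimating a pmf on a fixed alphabet is known exactly under $l_2^2$ loss [1] and to first order under $l_1$ loss [2], [3]. Erol, Sula and Zheng [4] considered a pair $(X,Y)$ in which $Y$ is missing from most of the samples. Their estimator multiplies the empirical marginal of $X$ by a separate univariate estimate of each conditional pmf. Their main result [4, Theorem 4] is its first-order optimality for $p\ge2$.

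The proof in [4] passes through two auxiliary minimax problems. It evaluates one of them by a Bernstein polynomial approximation, and returns to the original problem by a Taylor expansion of order $\lfloor p\rfloor$ and the minimax theorem. Erol and Zheng [5] follow the same route for $1\le p\le2$. We know of no other proof.

Here we bound the risk of the composition directly, using one tail bound and Minkowski's inequality. The matching lower bound needs only a Dirichlet prior and the central limit theorem. None of the machinery above is used. We also prove that the normalized univariate risk converges, whereas [4] denotes its upper and lower limits by a common symbol.

Two ideas are taken from [4]: conditioning on the number of labels in each class, and choosing a point mass as the hardest marginal. The univariate statement, Theorem 1, is an instance of Hájek–Le Cam theory [6, Ch. 8], and its case $p=1$ appears in [2], [3]. We claim no novelty for it, but prove it in full. Dirichlet priors are a standard choice for such lower bounds [1], [3], and arguing from an asymptotically normal posterior is classical [6, Ch. 10].

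## II. Preliminaries & Notation

The alphabets $\mathcal X,\mathcal Y$ have fixed finite sizes $k_x,k_y$, and $\Delta_{\mathcal Y}$ is the set of pmfs on $\mathcal Y$. The worst-case risk of an estimator $\hat q_m:\mathcal Y^m\to\mathbb R^{\mathcal Y}$ is
$$
\rho(\hat q_m)=\max_{\theta\in\Delta_{\mathcal Y}}\mathbb E_\theta\|\hat q_m(Y^m)-\theta\|_p^p ,
$$
where $Y^m$ consists of $m$ i.i.d. draws from $\theta$. Let $r_m$ be the infimum of $\rho$ over pmf-valued estimators, and $\tilde r_m$ the infimum over all $\mathbb R^{\mathcal Y}$-valued estimators. If $\hat p_m$ is the empirical pmf, then
$$
\tilde r_m\le r_m\le\rho(\hat p_m). \tag{1}
$$

In the semi-supervised problem we observe $m$ pairs drawn from $p_{XY}$ and $n$ symbols drawn from $p_X$, all independent. Its minimax risk is
$$
R_{m,n}=\min_{\hat q_{XY}}\max_{p_{XY}}\mathbb E\|\hat q_{XY}-p_{XY}\|_p^p .
$$
In either problem, a sequence of pmf-valued estimators is *first-order optimal* if its worst-case risk is $1+o(1)$ times the minimax risk. The regime $m=o(n)$ means $m\to\infty$ and $m/n\to0$.

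Let $\hat q_i^*:\mathcal Y^i\to\Delta_{\mathcal Y}$, $i\ge0$, be univariate estimators. Let $N_x$ count the labeled pairs with $X=x$, and let $\hat q_x$ be the output of $\hat q^*_{N_x}$ on their labels. The *joint composition* is
$$
\hat q^*_{XY}(x,y)=\hat p_X(x)\,\hat q_x(y),
$$
where $\hat p_X$ is the empirical pmf of all $m+n$ observations of $X$.

Let $Z$ be standard normal with distribution function $\Phi$, and set
$$
V(\theta)=\mathbb E|Z|^p\sum_{y}\big(\theta(y)(1-\theta(y))\big)^{p/2},\qquad C_p=\max_{\theta\in\Delta_{\mathcal Y}}V(\theta).
$$
Note that $C_p>0$ when $k_y\ge2$.

For a binomial variable $N$ with $m$ trials and mean $\lambda>0$, the Hoeffding and Chernoff bounds [7] give, for $v\ge0$,
$$
\mathbb P(|N-\lambda|\ge v\sqrt m)\le2e^{-2v^2},\qquad \mathbb P(N\le\lambda-v)\le e^{-v^2/(2\lambda)}. \tag{2}
$$

## III. Results

### A. Main Theorems

**Theorem 1.** For $p\ge1$, each of the three risks in (1) equals $(C_p+o(1))\,m^{-p/2}$.

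**Theorem 2** (Theorem 4 of [4], with its constant). Let $p\ge2$. If $(\hat q_i^*)$ is any first-order optimal univariate sequence, then its joint composition is first-order optimal for $R_{m,n}$ when $m=o(n)$. Moreover, for $k_y\ge2$,
$$
R_{m,n}=(C_p+o(1))\,m^{-p/2}.
$$

### B. Sketch of the proof

The class $x$ receives about $mp_X(x)$ labels, and its loss has weight $p_X(x)^p$. To first order it therefore contributes at most $C_p\,p_X(x)^{p/2}m^{-p/2}$. For $p\ge2$ these contributions sum to at most $C_pm^{-p/2}$, and the error in $\hat p_X$ is negligible. Conversely, when $X$ is constant, one row of any joint estimator is a univariate estimator, so $R_{m,n}\ge\tilde r_m$.

The proofs use two elementary facts about Beta and binomial variables, which are established in Section V.

## IV. Proofs for Theorems

### A. Proof for Theorem 1

All the quantities vanish if $k_y=1$, so let $k_y\ge2$. By (1), it suffices to bound $\rho(\hat p_m)$ from above and $\tilde r_m$ from below.

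*Upper bound.* Let $\theta_m$ attain $\rho(\hat p_m)$. Pass to a subsequence along which $m^{p/2}\rho(\hat p_m)$ tends to its upper limit and $\theta_m$ tends to some $\theta$. By the Lindeberg central limit theorem,
$$
\sqrt m\,\big(\hat p_m(y)-\theta_m(y)\big)\Rightarrow\sqrt{\theta(y)(1-\theta(y))}\;Z .
$$
The first bound in (2) makes the $p$th absolute powers uniformly integrable, so their expectations converge. Summing over $y$ gives $\limsup m^{p/2}\rho(\hat p_m)=V(\theta)\le C_p$.

*Lower bound.* Let $\theta^*$ maximize $V$ and fix $s>0$. Draw $\Theta$ from the Dirichlet distribution with parameters $1+s\theta^*(y)$, and then draw $Y_1,Y_2,\dots$ i.i.d. from $\Theta$. Given $Y^m$, the coordinate $\Theta(y)$ has law $\mathrm{Beta}(a_m,b_m)$, where
$$
a_m=1+s\theta^*(y)+m\hat p_m(y),\qquad a_m+b_m=k_y+s+m .
$$
Let $Q_{m,y}$ be the quantile function of this law, and put
$$
D_{m,y}(u)=\tfrac12\,|Q_{m,y}(u)-Q_{m,y}(1-u)| .
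$$
For every real $c$, pairing $u$ with $1-u$ and using convexity gives
$$
\mathbb E\big[|\Theta(y)-c|^p\,\big|\,Y^m\big]
=\int_0^1\frac{|Q_{m,y}(u)-c|^p+|c-Q_{m,y}(1-u)|^p}{2}\,du
\ge\int_0^1D_{m,y}(u)^p\,du .
$$
Take $c$ to be the $y$th coordinate of an arbitrary estimator. Since worst-case risk is at least average risk,
$$
\tilde r_m\ge\sum_y\mathbb E\int_0^1D_{m,y}(u)^p\,du. \tag{3}
$$

Almost surely, $a_m/m\to\Theta(y)\in(0,1)$ and $b_m/m\to1-\Theta(y)$, by the strong law of large numbers. On this event Lemma 1 gives, for every $u\in(0,1)$,
$$
\sqrt m\,D_{m,y}(u)\to\sqrt{\Theta(y)(1-\Theta(y))}\;|\Phi^{-1}(u)| .
$$
Fatou's lemma applied to (3) yields $\liminf m^{p/2}\tilde r_m\ge\mathbb E V(\Theta)$.

Finally let $s\to\infty$. The mean of $\Theta$ tends to $\theta^*$, and each coordinate has variance at most $1/s$. Since $V$ is bounded and continuous, $\mathbb EV(\Theta)\to C_p$. ∎

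### B. Proof for Theorem 2

If $k_y=1$, the task is to estimate $p_X$ from $m+n$ samples, and the composition is the empirical pmf. The claim is then Theorem 1 on the alphabet $\mathcal X$. So let $k_y\ge2$.

*Lower bound.* Let $X$ equal a fixed $x_0$, and let $Y$ have an arbitrary pmf $\theta$. The data are then determined by the $m$ labels. For any joint estimator, the row $\hat q_{XY}(x_0,\cdot)$ is an $\mathbb R^{\mathcal Y}$-valued estimator of $\theta$ whose loss is at most the joint loss. Hence, for every $n$,
$$
R_{m,n}\ge\tilde r_m=(C_p+o(1))\,m^{-p/2}. \tag{4}
$$

*Upper bound.* Write $p_{XY}(x,y)=p_X(x)\theta_x(y)$ with $\theta_x\in\Delta_{\mathcal Y}$. Then $\hat q^*_{XY}-p_{XY}=A+B$, where
$$
A(x,y)=p_X(x)\big(\hat q_x(y)-\theta_x(y)\big),\qquad
B(x,y)=\big(\hat p_X(x)-p_X(x)\big)\hat q_x(y).
$$

Put $\rho_i=\rho(\hat q_i^*)$. We have $\rho_i\le2$, and $i^{p/2}\rho_i\to C_p$ by first-order optimality and Theorem 1. Given all observations of $X$, the $N_x$ labels in class $x$ are i.i.d. from $\theta_x$. Also, $N_x$ is binomial with mean $mp_X(x)$. For any $\varepsilon>0$, Lemma 2 therefore gives
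$$
\mathbb E\|A\|_p^p\le\sum_xp_X(x)^p\,\mathbb E\rho_{N_x}
\le\frac{C_p+\varepsilon}{m^{p/2}}\sum_xp_X(x)^{p/2}+\frac{k_xK}{m^p}, \tag{5}
$$
where $K$ does not depend on $m$ or $p_{XY}$. The last sum is at most $1$ because $p\ge2$. Thus $\mathbb E\|A\|_p^p\le(C_p+o(1))m^{-p/2}$, uniformly in $p_{XY}$.

Since $\|\hat q_x\|_p\le1$, Theorem 1 on the alphabet $\mathcal X$ gives, again uniformly,
$$
\mathbb E\|B\|_p^p\le\mathbb E\|\hat p_X-p_X\|_p^p=O\big((m+n)^{-p/2}\big)=o(m^{-p/2}).
$$
By Minkowski's inequality, which does not require $A$ and $B$ to be independent,
$$
\max_{p_{XY}}\mathbb E\|\hat q^*_{XY}-p_{XY}\|_p^p
\le\max_{p_{XY}}\Big[(\mathbb E\|A\|_p^p)^{1/p}+(\mathbb E\|B\|_p^p)^{1/p}\Big]^p
\le(C_p+o(1))\,m^{-p/2}.
$$
The left side is at least $R_{m,n}$. As $C_p>0$, comparison with (4) proves both claims. ∎

## V. Supplementary Results

**Lemma 1.** Suppose $a_m/m\to t\in(0,1)$ and $b_m/m\to1-t$. Then the quantile function $Q_m$ of $\mathrm{Beta}(a_m,b_m)$ satisfies, for every $u\in(0,1)$,
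$$
\tfrac12\sqrt m\,\big(Q_m(u)-Q_m(1-u)\big)\to\sqrt{t(1-t)}\;\Phi^{-1}(u).
$$

*Proof.* Write $a,b$ for $a_m,b_m$. The Beta variable can be represented as $G_a/(G_a+G_b)$, with independent unit-scale Gamma variables of shapes $a$ and $b$. By the central limit theorem and Slutsky's lemma,
$$
\sqrt m\left(\frac{G_a}{G_a+G_b}-\frac a{a+b}\right)
=\sqrt m\;\frac{b(G_a-a)-a(G_b-b)}{(a+b)(G_a+G_b)}
$$
converges in law to a centered normal with variance $(1-t)^2t+t^2(1-t)=t(1-t)$. The limiting distribution function is continuous and strictly increasing, so every quantile converges. Subtract the quantiles at $u$ and $1-u$, and use $\Phi^{-1}(1-u)=-\Phi^{-1}(u)$. ∎

**Lemma 2.** Suppose $0\le\rho_i\le2$ and $i^{p/2}\rho_i\to C$. For every $\varepsilon>0$ there is a $K$ such that every binomial variable $N$, with mean denoted by $\lambda$, satisfies
$$
\lambda^p\,\mathbb E\rho_N\le(C+\varepsilon)\lambda^{p/2}+K .
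$$

*Proof.* The second bound in (2), with $v=\lambda^{2/3}$, gives
$$
\mathbb E\rho_N\le\sup_{i>\lambda-\lambda^{2/3}}\rho_i+2e^{-\lambda^{1/3}/2}.
$$
The right side depends only on $\lambda$ and equals $(C+o(1))\lambda^{-p/2}$ as $\lambda\to\infty$. So the claim holds without $K$ for all $\lambda$ above some $\lambda_0$. Taking $K=2\lambda_0^p$ covers $\lambda\le\lambda_0$. ∎

*Remark (not needed for the proofs).* We use $\tilde r_m$ rather than $r_m$ in (4) because a row of a joint estimate need not sum to one. The proof of [4, Lemma 7] takes a Bayes estimate to have the correct marginal whenever the prior fixes that marginal. This can fail for $p>2$; a related effect for $l_1$ is noted in [2].

For example, take $k_x=2$, $k_y=3$, $X=x_0$ and no data, and let $\theta$ be a uniformly random permutation of $(\frac12,\frac12,0)$. Put mass $t$ in each cell of row $x_0$ and $\frac13-t$ in each other cell. The expected loss is
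$$
2(\tfrac12-t)^p+t^p+3(\tfrac13-t)^p .
$$
By symmetry and convexity, $t=\frac13$ gives the best estimate with the correct marginal. But the left derivative there is $p(3^{1-p}-2\cdot6^{1-p})>0$, so a slightly smaller $t$ does better.

## VI. Conclusion

First-order optimality of the joint composition follows from the univariate constant, one binomial tail bound and Minkowski's inequality. Each hypothesis enters once: $p\ge2$ bounds the sum in (5), and $m=o(n)$ makes the marginal error negligible. The intermediate Theorems 1–3 of [4] are not needed.
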